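# The Degree of a Loss Variance for Intersectional Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Loss variance is small exactly when the maximum weighted loss discrepancy (MWLD) over all groups is small. We ask which polynomial plays this role when the protected groups are conjunctions of conditions on $d$ sensitive attributes. For independent attributes with arbitrarily many values, we show the following.

1. The least possible degree is exactly $2d$. It is attained by an explicit sum of squares, whereas the standard construction from hypergraph quasirandomness has degree $2^d$.
2. If the polynomial must be convex in the losses, as variance is, the least possible degree is exactly $2^d$.
3. For conjunctions of $r$ conditions that read overlapping sets of attributes, the least convex degree is exactly $2^r$.

The lower bounds apply to all polynomials, with no assumption of symmetry or homogeneity. The answers are unchanged under bounded dependence between the attributes. Under unrestricted dependence, no fixed degree suffices.

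## 1 Introduction

A predictor with low average loss can still serve some groups badly. Khani, Raghunathan and Liang [13] measure this by the maximum weighted loss discrepancy. For a family of groups $\mathcal G$ and $k\in(0,1]$, it is

$$\mathrm{MWLD}_k=\max_{g\in\mathcal G}\ \mathbb E[g]^k\,\big|\mathbb E[\ell\mid g=1]-\mathbb E[\ell]\big|. \tag{1}$$

They show that this maximum can be traded for a quadratic. If $\mathcal G$ consists of all groups determined by the sensitive attributes $A$, and $\gamma=\mathrm{MWLD}_{1/2}$, then their *coarse loss variance* satisfies

$$\gamma^2\le \mathrm{Var}\big[\mathbb E[\ell\mid A]\big]\le\gamma^2(2-4\ln\gamma). \tag{2}$$

Neither bound depends on how many values the attributes take.

Often the groups of interest are conjunctions, such as "age in this set, birthplace in that set, and language in a third" [12]. For these, coarse loss variance raises false alarms. Independent noise across attribute profiles keeps it large, although the noise averages out over every large conjunction. Summing the variances of single attributes has the opposite defect, since it misses interactions.

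We therefore ask: *what is the least degree of a polynomial in the losses that satisfies an analogue of (2) for conjunctions?*

We first construct a polynomial of degree $2d$ that does so (Proposition 1), and prove that no smaller degree works (Theorem 1). Next, we require convexity and find that the answer becomes $2^d$ (Theorem 2). The two answers agree for one or two attributes. For three they are 6 and 8, and for ten they are 20 and 1024. Finally, we examine overlapping conditions and dependent attributes (Proposition 2).

**Setup.** Let $0\le\ell\le1$ be the loss of a random individual with sensitive attributes $A=(A_1,\dots,A_d)$. Each $A_i$ takes finitely many values, and the $A_i$ are independent unless stated otherwise. The *loss table* is $L(a)=\mathbb E[\ell\mid A=a]$, and $f=L-\mathbb E[\ell]$ is its centered version. Inner products are taken in $L^2$ of the attribute distribution.

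Fix nonempty *blocks* $B_1,\dots,B_r\subseteq[d]$, none contained in another. A group is a product $g=\prod_{j=1}^r g_j(A_{B_j})$ of arbitrary $\{0,1\}$-valued functions. Groups of probability zero contribute $0$ to (1). By *conjunctions* we mean the case $r=d$, $B_j=\{j\}$. The setting of (2) is $r=1$, $B_1=[d]$.

## 2 Polynomial Surrogates

The following definition keeps only the qualitative content of (2).

**Definition 1 (Surrogate).** A *surrogate of degree at most $D$* assigns to each attribute distribution a real polynomial $Q$, of degree at most $D$ in the entries of $L$, such that

$$\alpha(\mathrm{MWLD}_k)\le Q(L)\le\beta(\mathrm{MWLD}_k)\qquad\text{for every table }0\le L\le1.$$

Here $\alpha,\beta:[0,1]\to[0,\infty)$ are nondecreasing, $\alpha(t)>0$ for $t>0$, and $\beta(t)\to0$ as $t\to0$. They may depend on $d$, $k$ and the blocks, but not on the attribute distribution or the number of attribute values. The surrogate is *convex* if each $Q$ is convex on $\{0\le L\le1\}$.

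Discrepancies are at most 1, so $\mathrm{MWLD}_1\le\mathrm{MWLD}_k\le(\mathrm{MWLD}_1)^k$. A surrogate for one $k$ is therefore a surrogate for every $k$. Note that $\mathrm{MWLD}_1=\max_g|\mathbb E[fg]|$ is a seminorm in $L$.

**Regularization interpretation.** Driving a surrogate to zero protects every group in $\mathcal G$, and it charges little to a predictor that already protects them. Convexity refers to the loss table. As with variance, it need not carry over to the model parameters.

**Auditing interpretation.** Suppose an auditor chooses $D$ profiles, randomly and adaptively. The auditor observes the zero-one loss of a fresh individual with each profile and reports a score. The expected score is a polynomial of degree at most $D$ in $L$, and every such polynomial arises by sampling one of its monomials. The least degree is thus the least number of individuals in a probe whose mean tracks MWLD. For (2), a pair is enough.

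## 3 The Least Degree of a Surrogate

Let $A^1,\dots,A^{d-1}$ be independent copies of $A$, and let $\tilde A^j$ be $A^j$ with its $j$th attribute replaced by $A_j$. So $\tilde A^j$ is a random peer of $A$ who shares attribute $j$. Define the *star loss variance*

$$V_\star=\mathbb E\bigg[\Big(\mathbb E\Big[f(A)\prod_{j<d}f(\tilde A^j)\ \Big|\ A_d,A^1,\dots,A^{d-1}\Big]\Big)^2\bigg]. \tag{3}$$

It has degree $2d$, and for $d=1$ it is the coarse loss variance. With $N$ values per attribute, it can be computed from the table in $O(dN^{d+1})$ operations by formula (5) below.

**Proposition 1.** *For conjunctions, with $\gamma=\mathrm{MWLD}_{1/2}$,*

$$\gamma^{2d}\ \le\ V_\star\ \le\ 2\,\mathrm{Var}[L(A)]^{d-1}\,\gamma^2\big(2\ln(3/\gamma)\big)^d.$$

*In particular, $V_\star$ is a surrogate.*

*Proof sketch.* Consider the product function $u_1\otimes\cdots\otimes u_d$ that correlates best with $f$. By optimality, each $u_j$ is a linear combination of slices of $f$. A single random slice, supplied by the peer $\tilde A^j$, can therefore stand in for $u_j$. Each new attribute then adds two to the degree, where a Cauchy–Schwarz step would double it. See Appendix A.1. ∎

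The degree is optimal, and so is the exponent in the lower bound.

**Theorem 1.** *For any $r$ blocks, every surrogate has degree at least $2r$. Whatever its degree, it has $\alpha(t)=O(t^{2r})$ as $t\to0$. Hence the least degree of a surrogate for conjunctions is exactly $2d$.*

*Proof sketch.* We average the surrogate over random tables built from a tensor with one index per block. The degree-$n$ part of the result is a linear combination of *diagrams*, which are $r$-regular edge-colored multigraphs on $n$ vertices.

A double edge cannot detect random signs attached to the union of its two blocks, yet those signs send MWLD to zero. So a diagram in which every vertex lies on a double edge has coefficient zero. We then choose a tensor on which only bipartite diagrams survive. In a bipartite diagram, a vertex with $r$ distinct neighbors forces $n\ge2r$. See Appendices A.2 and A.3. ∎

## 4 A Closer Look at Convexity and Independence

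### 4.1 Convex Surrogates

Hypergraph quasirandomness supplies another surrogate [1, 4, 5, 17]. For each attribute $i$, take independent copies of $A_i$ indexed by $\{0,1\}^{\{j\,:\,i\notin B_j\}}$. For $\omega\in\{0,1\}^r$, let $A^\omega$ use the copy of $A_i$ indexed by the restriction of $\omega$. Flipping $\omega_j$ then keeps the attributes in $B_j$ and resamples the rest. Set

$$V_\square=\mathbb E\prod_{\omega\in\{0,1\}^r}f(A^\omega). \tag{4}$$

This is a convex surrogate of degree $2^r$. Proposition 1 might suggest that a convex surrogate of much lower degree exists. Our main theorem shows that the degree cannot be lowered at all.

**Theorem 2.** *For any $r$ blocks, the least degree of a convex surrogate is exactly $2^r$.*

For example, if a group may impose one condition on each pair of attributes, the least convex degree is $2^{\binom d2}$.

*Proof sketch.* A convex function that vanishes on a subspace is invariant under translation by that subspace. This removes every diagram with even one double edge from the lowest-order part of the averaged surrogate.

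We then show that each nonempty vertex set $U$ of each remaining diagram satisfies the Kraft-type inequality

$$\sum_{v\in U}2^{-\deg_U(v)}\ge1.$$

Taking $U$ to be all $n$ vertices gives $n\ge2^r$. To prove the inequality, we use a $2\times2$ minor of the Hessian to find a second diagram that folds into the first and misses a vertex of $U$. A vertex that loses $s$ neighbors in the image has at least $2^s$ preimages, which lets an induction proceed. See Appendix A.4. ∎

### 4.2 Overlapping Blocks and Dependent Attributes

By Theorems 1 and 2, the least degree without convexity always lies between $2r$ and $2^r$. Conjunctions attain the lower end. The next proposition shows that the upper end also occurs, and that some restriction on dependence is needed.

**Proposition 2.**

*(i) If $d\ge2$ and $B_j=[d]\setminus\{j\}$ for $j\in[d]$, every surrogate has degree at least $2^d$.*

*(ii) If Definition 1 ranges over all joint distributions, then conjunctions of two attributes have no surrogate of any fixed degree.*

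**Remark 1.** Bounded dependence is harmless. Suppose the law $p$ of $A$ and the product $\bar p$ of its marginals satisfy $p\le K\bar p$. Evaluate (3) and (4) under $\bar p$, with $f$ replaced by $\bar f=fp/(K\bar p)$. This function is linear in $L$ and satisfies $|\bar f|\le1$ and $\max_g|\mathbb E_{\bar p}[\bar fg]|=\mathrm{MWLD}_1/K$. The proofs of the bounds on $V_\star$ and $V_\square$ apply to any function bounded by 1. So both remain surrogates, with $\alpha$ and $\beta$ depending on $K$, and the optimal degrees do not change.

## 5 Related work

**Algorithmic fairness.** MWLD, coarse loss variance and inequality (2) are due to Khani et al. [13]. Kearns et al. [12] study size-weighted discrepancies over structured families and relate auditing them to agnostic learning. Němeček et al. [15] search for the worst intersectional group by mixed-integer optimization. These two works keep the maximum over groups, while we ask what can replace it.

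**Quasirandomness.** For conjunctions, $\mathrm{MWLD}_1$ is the cut norm of $f$. When $d=2$, both (3) and (4) are the four-cycle density of Chung, Graham and Wilson [3], and the logarithm in Proposition 1 parallels the converse mixing lemma of Bilu and Linial [2].

Polynomial (4) comes from Gowers [9] for the blocks of Proposition 2(i), from Conlon, Hàn, Person and Schacht [4] for conjunctions, and from Towsner [17] in general; see also [1]. Conlon and Lee [5] study the associated norms. The upper bound in Theorem 2 belongs to these authors, and we include a proof only for completeness. Random signs on sets of coordinates are also their standard separating example [1, 17]. To our knowledge, the optimal degree $2d$ and the lower bounds for general polynomials in Theorems 1 and 2 are new.

**Graph norms and tensor invariants.** Hatami [11] gave necessary conditions for a single graph density to define a norm, and Lee and Schülke [14] used Hessians to rule out particular graphs. Theorem 2 must also handle arbitrary signed combinations of densities. Its counting step was suggested by Graham's edge bound for graphs that split repeatedly along matchings [10].

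The operators $\rho_j$ in Appendix A.1 are those of the multilinear singular value decomposition [6]. Tokcan et al. [16] use colored diagrams to approximate the spectral norm of a tensor. Gadde, Jain and Kulkarni [8] prove convexity of diagrams by splitting along reflections, an idea we borrow to verify that (4) is convex.

## 6 Conclusion

Coarse loss variance is both the lowest-degree surrogate for its family of groups and a convex one. From three attributes on, no surrogate for conjunctions has both properties: the least degree is $2d$, and the least convex degree is $2^d$.

Two questions remain open. What is the least degree without convexity for general overlapping blocks, such as all pairs of attributes? And for $d\ge3$, how small can the ratio of the two exponents in Proposition 1 be made by allowing a higher degree?

## A Missing Proofs

We write $\mathbb E$ for averages over attributes and $\mathbf E$ for averages over randomly constructed tables. In the lower bounds we take $k=1$, which leaves $\alpha$ unchanged.

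### A.1 Proof of Proposition 1

If $\gamma=0$, then $f=0$ almost surely, because each single profile is a group. So assume $0<\gamma\le1$. Let

$$\lambda=\max\big\{\langle f,u_1\otimes\cdots\otimes u_d\rangle:\ u_j\in L^2(A_j),\ \|u_j\|=1\big\}.$$

For a group $g$ of positive probability, $\pm g/\sqrt{\mathbb E[g]}$ is such a product. Hence $\gamma\le\lambda$.

Define $T_j:L^2(A_j)\to L^2(A_{-j})$ by $(T_ju)(a_{-j})=\mathbb E[f(A_j,a_{-j})u(A_j)]$, and let $\rho_j=T_j^*T_j$. Then $\rho_j\succeq0$ and $\operatorname{tr}\rho_j=\|f\|^2=\mathrm{Var}[L(A)]$. Definition (3) reads

$$V_\star=\|(T_1\otimes\cdots\otimes T_{d-1}\otimes I)f\|^2=\langle f,(\rho_1\otimes\cdots\otimes\rho_{d-1}\otimes I)f\rangle. \tag{5}$$

*Lower bound.* Let $u_1,\dots,u_d$ attain $\lambda$, and put $y_j=\bigotimes_{i\ne j}u_i$. Optimality of $u_j$ gives $T_j^*y_j=\lambda u_j$. Therefore

$$\rho_j\succeq T_j^*y_jy_j^*T_j=\lambda^2u_ju_j^*.$$

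Also $I\succeq u_du_d^*$. Tensor products preserve the order on positive semidefinite operators, so (5) gives

$$V_\star\ge\lambda^{2(d-1)}\langle f,u_1\otimes\cdots\otimes u_d\rangle^2=\lambda^{2d}\ge\gamma^{2d}.$$

*Upper bound.* Expand each $\rho_j$ in an orthonormal eigenbasis. Contracting $f$ with $d-1$ unit vectors leaves a vector of norm at most $\lambda$, so

$$V_\star\le\lambda^2\prod_{j<d}\operatorname{tr}\rho_j=\lambda^2\,\mathrm{Var}[L(A)]^{d-1}.$$

It remains to bound $\lambda$. Clip each $u_j$ at height $R=1/\gamma$:

$$\bar u_j=\int_0^R\big(\mathbb 1[u_j>t]-\mathbb 1[u_j<-t]\big)\,dt.$$

We have $\int_0^\infty(2t+1)\,\mathbb P(|u_j|>t)\,dt=\mathbb E u_j^2+\mathbb E|u_j|\le2$. By Cauchy–Schwarz,

$$\int_0^R\Big(\sqrt{\mathbb P(u_j>t)}+\sqrt{\mathbb P(u_j<-t)}\Big)dt\le\sqrt2\,\Big(2\int_0^R\frac{dt}{2t+1}\Big)^{1/2}\le\Lambda:=\sqrt{2\ln(3/\gamma)}.$$

Every conjunction satisfies $|\langle f,g\rangle|\le\gamma\prod_j\sqrt{\mathbb E[g_j]}$. Integrating over level sets gives $|\langle f,\bar u_1\otimes\cdots\otimes\bar u_d\rangle|\le\gamma\Lambda^d$.

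Next, $\mathbb E|u_j-\bar u_j|\le\mathbb E u_j^2/(4R)=\gamma/4$. Replace the factors $u_j$ by $\bar u_j$ one at a time, using $|f|\le1$, independence, and $\mathbb E|\bar u_j|\le\mathbb E|u_j|\le1$. This yields $\lambda\le\gamma\Lambda^d+d\gamma/4$. Since $\Lambda\ge\sqrt{2\ln3}>e^{1/e}$, we have $d\le\Lambda^d$. Hence $\lambda^2\le2\gamma^2\Lambda^{2d}$.

The resulting bound on $V_\star$ is bounded on $(0,1]$ and tends to $0$ with $\gamma$, so its running maximum serves as $\beta$. ∎

### A.2 From surrogates to diagrams

A *diagram* on $[n]$ is a tuple $\sigma=(\sigma_1,\dots,\sigma_r)$ of fixed-point-free involutions of $[n]$. We view $\{v,\sigma_jv\}$ as an edge of color $j$. Let

$$S_\sigma(v)=\big\{\{i,j\}:\ i\ne j,\ \sigma_iv=\sigma_jv\big\}$$

record the double edges at $v$. Call $\sigma$ *simple* if every $S_\sigma(v)$ is empty.

Fix a surrogate of degree at most $D$, and let $m=\max(D,2)$. A labeling $c:[n]\to[m]^r$ is *compatible* with $\sigma$ if $c(v)_j=c(\sigma_jv)_j$ for all $v$ and $j$. For $n\le D$, give the edges of each color distinct numbers in $[m]$, and let $c_\sigma(v)_j$ be the number of the edge of color $j$ at $v$. Then $\sigma$ is the only diagram compatible with $c_\sigma$.

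Consider the real vector space with basis $e_{c,S}$, where $c\in[m]^r$ and $S$ is a set of pairs from $[r]$. Write $e_c=e_{c,\emptyset}$. The space is $\mathcal T\oplus\mathcal N$, where $\mathcal T=(\mathbb R^m)^{\otimes r}$ is spanned by the $e_c$ and $\mathcal N$ by the other basis vectors. Let $\Omega$ be its $\ell_1$ ball of radius $1/2$.

**Lemma 1.** *There is a polynomial $P$ on $\mathcal T\oplus\mathcal N$, of degree at most $D$ and with $P(0)=0$, that has the following properties.*

*(a) If the surrogate is convex, then $P$ is convex on $\Omega$.*

*(b) $P$ vanishes on $\mathcal N$.*

*(c) For each nonzero $\phi\in\mathcal T\cap\Omega$ there is $\delta>0$ with $P(t\phi)\ge\delta\,\alpha(\delta t)$ for all $t\in[0,1]$.*

*(d) For $1\le n\le D$, let $\Phi_n$ be the symmetric $n$-linear form of the degree-$n$ part of $P$. There are numbers $\theta_\sigma$, indexed by diagrams on $[n]$, such that for all labelings $c$ and diagrams $\sigma$,*

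$$\Phi_n(e_{c(1)},\dots,e_{c(n)})=\sum_{\tau\text{ compatible with }c}\theta_\tau, \tag{6}$$

$$\theta_\sigma=\Phi_n\big(e_{c_\sigma(1),S_\sigma(1)},\dots,e_{c_\sigma(n),S_\sigma(n)}\big). \tag{7}$$

*Proof.* Let $A$ be uniform on $[N]^d$, and let $Q_N$ be the corresponding polynomial. Independently draw

- a uniform unit vector $\xi_j(y)\in\mathbb R^m$ for each $j$ and each $y\in[N]^{B_j}$;
- a uniform sign $\varepsilon_{ij}(y)$ for each pair $\{i,j\}$ and each $y\in[N]^{B_i\cup B_j}$.

Define

$$b_{c,S}(a)=\prod_{j=1}^r\xi_j(a_{B_j})_{c_j}\prod_{\{i,j\}\in S}\varepsilon_{ij}(a_{B_i\cup B_j}),$$

and put

$$F_z=\sum_{c,S}z_{c,S}\,b_{c,S},\qquad P_N(z)=\mathbf E\,Q_N(\tfrac12+F_z).$$

For $z\in\Omega$, the table $\frac12+F_z$ takes values in $[0,1]$. So the $P_N$ are polynomials of degree at most $D$, in a fixed number of variables, with $0\le P_N\le\beta(1)$ on $\Omega$. A subsequence converges coefficientwise, and we let $P$ be its limit. Constant tables have zero MWLD, so $P(0)=0$. Averages and limits preserve convexity, which gives (a).

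(b) Let $\{i,j\}\in S$ and $C=B_i\cup B_j$. No block contains $C$, because no block contains another. Condition on the attributes outside $C$ and on all the draws except $\varepsilon_{ij}$.

Each condition in a group now reads at most $|C|-1$ free attributes. So the groups have at most $2^{rN^{|C|-1}}$ distinct restrictions to $[N]^C$. For each restriction, the average of $b_{c,S}\,g$ is an average of $N^{|C|}$ independent signs with coefficients in $[-1,1]$. By Hoeffding's inequality and a union bound, the largest absolute value has expectation $O(N^{-1/2})$. Removing the conditioning gives

$$\mathbf E\max_g\big|\mathbb E[b_{c,S}\,g]\big|=O(N^{-1/2}).$$

The constant $1$ is a group, so centering changes this by at most a factor of 2. Thus, for $z\in\mathcal N\cap\Omega$, the table $\frac12+F_z$ has $\mathrm{MWLD}_1\to0$ in probability. Since $\beta$ is bounded and tends to $0$ at $0$, we get $P(z)=0$. A polynomial that vanishes on $\mathcal N\cap\Omega$ vanishes on $\mathcal N$.

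(c) Choose $c$ with $\phi_c\ne0$, and take the group $g=\prod_j\mathbb 1[\xi_j(A_{B_j})_{c_j}>0]$. Then $\mathbf E\,\mathbb E[F_\phi g]=\kappa^r\phi_c$, where $\kappa>0$ is the expected positive part of one coordinate of a uniform unit vector.

Also $\mathbf E[F_\phi(a)F_\phi(a')]=0$ unless $a_{B_1}=a'_{B_1}$, so $\mathbf E(\mathbb EF_\phi)^2\le1/N$. Let $X\le1$ be the $\mathrm{MWLD}_1$ of $\frac12+F_\phi$. We obtain $\mathbf EX\ge\kappa^r|\phi_c|-N^{-1/2}$.

With $\delta=\kappa^r|\phi_c|/3$ and $N$ large, it follows that $X\ge\delta$ with probability at least $\delta$. The table $\frac12+F_{t\phi}$ has $\mathrm{MWLD}_1=tX$. Since $Q_N\ge0$, we get $P_N(t\phi)\ge\delta\,\alpha(\delta t)$.

(d) Write the degree-$n$ part of $F\mapsto Q_N(\frac12+F)$ as $\sum_{\mathbf a}q(\mathbf a)\prod_vF(a^v)$, where $\mathbf a=(a^1,\dots,a^n)$ ranges over tuples of profiles and $q$ is symmetric. The corresponding multilinear form of $P_N$ is

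$$\Phi^N_n\big(e_{c(1),S(1)},\dots,e_{c(n),S(n)}\big)=\sum_{\mathbf a}q(\mathbf a)\,\mathbf E\prod_vb_{c(v),S(v)}(a^v).$$

A standard Gaussian vector is a uniform unit vector $\xi$ times an independent length. By Wick's formula, $\mathbf E[\xi_{c_1}\cdots\xi_{c_s}]$ is therefore a constant depending only on $s$ and $m$, times the number of perfect matchings of $[s]$ that pair only equal indices.

Say that $\mathbf a$ *fits* $\tau$ if $a^v$ and $a^{\tau_jv}$ agree on $B_j$ for all $v$ and $j$. Applying the moment formula to each vector $\xi_j(y)$ gives

$$\mathbf E\prod_vb_{c(v),\emptyset}(a^v)=\nu(\mathbf a)\cdot\#\{\tau:\ \tau\text{ is compatible with }c\text{ and }\mathbf a\text{ fits }\tau\},$$

where $\nu(\mathbf a)$ does not depend on $c$. So (6) holds for $\Phi_n^N$ with $\theta^N_\tau=\sum_{\mathbf a\text{ fits }\tau}q(\mathbf a)\nu(\mathbf a)$.

For (7), take $c=c_\sigma$ and $S(v)=S_\sigma(v)$. If $\mathbf a$ does not fit $\sigma$, the expectation over the vectors $\xi_j(y)$ is zero. Suppose $\mathbf a$ fits $\sigma$. The vertices $v$ with $\{i,j\}\in S_\sigma(v)$ come in pairs $\{v,\sigma_iv\}=\{v,\sigma_jv\}$, and the two profiles in each pair agree on $B_i\cup B_j$. So all the signs $\varepsilon_{ij}$ cancel, and the sum equals $\theta_\sigma^N$. This proves (7) for $\Phi_n^N$.

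In particular, $\theta^N_\sigma$ converges along the subsequence, and both identities pass to the limit. ∎

### A.3 Proof of Theorem 1

Extend $\Phi_n$ complex-multilinearly. For product tensors $x_v=x_{v,1}\otimes\cdots\otimes x_{v,r}$, identity (6) becomes

$$\Phi_n(x_1,\dots,x_n)=\sum_\sigma\theta_\sigma\prod_{j=1}^r\ \prod_{\text{edges }\{v,\sigma_jv\}}x_{v,j}^{\top}\,x_{\sigma_jv,\,j}.$$

Let $\zeta=(1,\sqrt{-1},0,\dots,0)\in\mathbb C^m$. Let $\phi\in\mathcal T\cap\Omega$ be a positive multiple of the nonzero real tensor $\zeta^{\otimes r}+\bar\zeta^{\otimes r}$.

Expanding $\Phi_n(\phi,\dots,\phi)$ assigns $\zeta$ or $\bar\zeta$ to each vertex. Since $\zeta^\top\zeta=\bar\zeta^\top\bar\zeta=0$, a term vanishes unless every edge joins a $\zeta$ to a $\bar\zeta$. So only bipartite diagrams contribute.

Let $\sigma$ be bipartite on $n<2r$ vertices. Each side has $n/2<r$ vertices, so every vertex lies on a double edge. All the arguments in (7) then lie in $\mathcal N$. By Lemma 1(b) and polarization, $\theta_\sigma=0$.

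Thus the polynomial $t\mapsto P(t\phi)$ has no terms of degree below $2r$. By Lemma 1(c) it is not identically zero, so $D\ge2r$. The same part of the lemma gives $\delta\,\alpha(\delta t)\le P(t\phi)=O(t^{2r})$. Proposition 1 supplies the matching upper bound for conjunctions. ∎

### A.4 Proof of Theorem 2

For a diagram $\sigma$, a set of colors $J\subseteq[r]$ and a set of vertices $U$, define

$$\deg_U(v)=\#\{j\in J:\sigma_jv\in U\},\qquad K(\sigma,J,U)=\sum_{v\in U}2^{-\deg_U(v)}.$$

**Lemma 2.** *Let $H$ be a convex homogeneous polynomial of degree $n\le m$ on $\mathcal T$ whose symmetric multilinear form satisfies (6). Suppose every diagram in $\Sigma=\{\sigma:\theta_\sigma\ne0\}$ is simple. Then $K(\sigma,J,U)\ge1$ for all $\sigma\in\Sigma$, all $J\subseteq[r]$ and all nonempty $U\subseteq[n]$.*

*Proof.* We use induction on $(|J|,|U|)$ in lexicographic order, for all $\sigma\in\Sigma$ at once.

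If $|U|=1$ or $|J|\le1$, then $U$ contains a vertex of degree 0 or two vertices of degree 1, and the claim holds. So let $|J|\ge2$ and choose distinct $u,u'\in U$. Put $\mu_v=2^{-\deg_U(v)}$ for $v\in U$ and $\mu_v=0$ otherwise. Write $K=K(\sigma,J,U)=\sum_v\mu_v$.

*Step 1: a convex polynomial that counts folds.* Call $\pi:[n]\to[n]$ a *fold* of $\tau$ into $\sigma$ if

$$\pi(\tau_jv)\in\{\pi(v),\ \sigma_j\pi(v)\}\qquad\text{for all }v\text{ and }j.$$

This says exactly that $c_\sigma\circ\pi$ is compatible with $\tau$. By (6),

$$p(x):=H\Big(\sum_vx_v\,e_{c_\sigma(v)}\Big)=\sum_{\tau\in\Sigma}\theta_\tau\sum_{\text{folds }\pi\text{ of }\tau\text{ into }\sigma}\ \prod_vx_v^{|\pi^{-1}(v)|}. \tag{8}$$

The polynomial $p$ is convex. By symmetry of the multilinear form, its coefficient of $x_1\cdots x_n$ is

$$n!\,\Phi_n(e_{c_\sigma(1)},\dots,e_{c_\sigma(n)})=n!\,\theta_\sigma\ne0.$$

*Step 2: convexity yields a fold that misses a vertex.* We claim that, after possibly exchanging $u$ and $u'$, the polynomial $p$ contains a monomial $\prod_vx_v^{n_v}$ with

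$$n_u=2,\qquad n_{u'}=0,\qquad\sum_vn_v\mu_v\le K. \tag{9}$$

Suppose not. Evaluate the second derivatives of $p$ at $x_u=x_{u'}=0$ and $x_v=y_vt^{\mu_v}$ for the other $v$, where $y$ is fixed and $t\downarrow0$. Then

$$\partial_u^2p=o(t^{K-2\mu_u}),\qquad\partial_{u'}^2p=o(t^{K-2\mu_{u'}}).$$

Convexity gives $(\partial_u\partial_{u'}p)^2\le\partial_u^2p\cdot\partial_{u'}^2p$. So $\partial_u\partial_{u'}p=o(t^{K-\mu_u-\mu_{u'}})$ for every $y$.

However, $\partial_u\partial_{u'}p$ is a finite linear combination of powers of $t$. Its coefficient of $t^{K-\mu_u-\mu_{u'}}$ is a polynomial in $y$ that contains $\prod_{v\ne u,u'}y_v$, by Step 1. That coefficient is nonzero for some $y$, a contradiction.

By (8), there is therefore some $\tau\in\Sigma$ with a fold $\pi$ into $\sigma$ whose fiber sizes $n_v=|\pi^{-1}(v)|$ satisfy (9).

*Step 3: lost neighbors force large fibers.* Let $U_0=\{v\in U:n_v>0\}$. For $v\in U_0$, let

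$$J_v=\{j\in J:\sigma_jv\in U\setminus U_0\},$$

and put $U_1=\{v\in U_0:J_v\ne J\}$.

If $j\in J_v$, then $\sigma_jv$ has no preimage, so $\tau_j$ maps the fiber $\pi^{-1}(v)$ to itself. For $v\in U_1$ we have $|J_v|<|J|$, and the induction hypothesis gives

$$n_v\,2^{-|J_v|}=K\big(\tau,J_v,\pi^{-1}(v)\big)\ge1. \tag{10}$$

The fiber of $u$ has two vertices and $\tau$ is simple, so $|J_u|\le1<|J|$. Thus $u\in U_1$, while $u'\notin U_1$. Hence $U_1$ is a nonempty proper subset of $U$.

A vertex of $U_0\setminus U_1$ has no neighbor in $U_0$ along the colors in $J$. So every $v\in U_1$ satisfies

$$\deg_{U_1}(v)=\deg_{U_0}(v)=\deg_U(v)-|J_v|.$$

Combining (9), (10) and the induction hypothesis for $U_1$,

$$K\ \ge\ \sum_{v\in U_1}n_v\mu_v\ \ge\ \sum_{v\in U_1}2^{|J_v|-\deg_U(v)}\ =\ K(\sigma,J,U_1)\ \ge\ 1.\qquad∎$$

**Lower bound.** Apply Lemma 1 to a convex surrogate of degree at most $D$. By (c), $P\ne0$. Let $H$ be its nonzero homogeneous part of least degree $n$, so that $1\le n\le D$. Since $H(z)=\lim_{t\downarrow0}t^{-n}P(tz)$, the polynomial $H$ is convex on the whole space and vanishes on $\mathcal N$.

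For $y\in\mathcal N$ and $0<s<1$,

$$H(z+y)\le(1-s)\,H\Big(\frac z{1-s}\Big)+s\,H\Big(\frac ys\Big)=(1-s)^{1-n}H(z).$$

Letting $s\to0$ gives $H(z+y)\le H(z)$. Applying this to $z+y$ and $-y$ gives equality.

So $H$ depends only on the $\mathcal T$-component of its argument. This has two consequences. First, $H$ is nonzero on $\mathcal T$, so by (6) some diagram $\sigma$ on $[n]$ has $\theta_\sigma\ne0$. Second, $\Phi_n$ vanishes whenever one of its arguments lies in $\mathcal N$, so by (7) every such diagram is simple.

Lemma 2 with $J=[r]$ and $U=[n]$ now gives $n2^{-r}\ge1$. Hence $D\ge2^r$.

**Upper bound.** We verify the known facts that $(\mathrm{MWLD}_1)^{2^r}\le V_\square\le2^r\,\mathrm{MWLD}_1$ and that $V_\square$ is convex. Let $\mathcal F_j$ be generated by all copies of the attributes in $B_j$. Given $\mathcal F_j$, the two half-cubes $(A^\omega)_{\omega_j=0}$ and $(A^\omega)_{\omega_j=1}$ are independent and identically distributed.

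For a group $g=\prod_jg_j$, put

$$Z_j=\mathbb E\prod_{\omega\in\{0,1\}^j\times\{0\}^{r-j}}\Big(f(A^\omega)\prod_{i>j}g_i(A^\omega_{B_i})\Big).$$

The factors $g_j$ in $Z_{j-1}$ are $\mathcal F_j$-measurable and bounded by 1. Conditioning on $\mathcal F_j$ and applying Cauchy–Schwarz gives $Z_{j-1}^2\le Z_j$. Since $Z_0=\mathbb E[fg]$ and $Z_r=V_\square$, the first inequality follows.

If $\omega_j=1$, then $A^\omega$ shares with $A^{0}$ only attributes in $B_j$. Given all copies not used by $A^0$, the product $\prod_{\omega\ne0}f(A^\omega)$ therefore has the form $\prod_jh_j(A^0_{B_j})$ with $|h_j|\le1$. The positive and negative parts of each $h_j$ are averages of indicators. This gives the second inequality.

For convexity, the second derivative of (4) in a direction $h$ is

$$\sum_{\omega\ne\omega'}\mathbb E\Big[h(A^\omega)h(A^{\omega'})\prod_{\omega''\ne\omega,\omega'}f(A^{\omega''})\Big].$$

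Divide each term equally among the coordinates in which $\omega$ and $\omega'$ differ. The share of coordinate $j$ is

$$2\sum_{\eta,\eta'\in\{0,1\}^{r-1}}\frac{\mathbb E[Y_\eta Y_{\eta'}]}{1+\|\eta-\eta'\|_1}.$$

Here $Y_\eta$ is the conditional expectation, given $\mathcal F_j$, of the product over one half-cube with $h$ at position $\eta$ and $f$ elsewhere. The kernel equals $\int_0^1t^{\|\eta-\eta'\|_1}dt$, an average of tensor powers of the positive semidefinite matrix $\begin{pmatrix}1&t\\t&1\end{pmatrix}$. So each share is nonnegative. Since $f$ is linear in $L$, the polynomial $V_\square$ is convex in $L$. ∎

### A.5 Proof of Proposition 2

Suppose there is a surrogate of degree at most $D$, where $D=2^d-1$ in (i) and $D\ge2$ is arbitrary in (ii). Let $A$ be uniform on a set $X$ of profiles, chosen as follows.

- In (i), $X=[N]^d$ with $N\to\infty$.
- In (ii), $X\subseteq[N]^2$ is the edge set of a $\Delta$-regular bipartite graph of girth greater than $D$, with $\Delta\to\infty$. Regular graphs of every degree and arbitrarily large girth exist [7], and we take a bipartite double cover.

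Let $\varepsilon$ be a table of independent uniform signs on $X$. Let $s(a)=\prod_js_j(a_{B_j})$, where all the values $s_j(y)$ are independent uniform signs.

We claim that the product of $s$ over any nonempty set of at most $D$ profiles has mean zero. In (ii), such a set is a forest and so has a leaf. In (i), a nonzero mean requires the set to meet every axis-parallel line in an even number of points. A nonempty set with this property meets at least two parallel slices, each with the same property, so by induction on $d$ it has at least $2^d$ points.

The moments of $s$ and $\varepsilon$ therefore agree up to degree $D$, and

$$\mathbf E\,Q\big(\tfrac{1+s}2\big)=\mathbf E\,Q\big(\tfrac{1+\varepsilon}2\big). \tag{11}$$

There are at most $2^{dN^{d-1}}$ groups in (i) and $4^N$ in (ii). Both numbers are $2^{o(|X|)}$. By Hoeffding's inequality and a union bound, the table $\frac{1+\varepsilon}2$ has $\mathrm{MWLD}_1\to0$ in probability. So the right side of (11) tends to $0$.

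On the other hand, $s$ is constant on each of $2^r$ groups that partition $X$. The table $\frac{1+s}2$ therefore has

$$\mathrm{MWLD}_1\ge2^{-r-1}\,\mathbb E|s-\mathbb Es|=2^{-r-1}\big(1-(\mathbb Es)^2\big).$$

Since $\mathbf E(\mathbb Es)^2=1/|X|\to0$, the left side of (11) has limit inferior at least $\alpha(2^{-r-2})>0$. This is a contradiction. ∎
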